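# The High-Dimensional Limit of Gradient Tracking in Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider projected gradient tracking (DGT) for the constrained LASSO on a fixed network, with $N$ standard Gaussian observations of an $s$-sparse vector in $\mathbb R^d$. Its error curves have been observed to stabilize as $d$ grows with $s\log d/N$ fixed. We identify their limit. Put $N_0=2s\log(d/s)$. When $d/s\to\infty$ and $N_0/N$ converges, DGT follows an explicit deterministic recursion. In it, the projection splits into soft thresholding on the support and a full Frank–Wolfe step on a Euclidean ball in the space of observations.

The recursion yields rates and sample thresholds with explicit constants. For a vertex-transitive, positive semidefinite gossip matrix $W$, the threshold for global convergence at a dimension-free rate lies between $(1+T)N_0$ and $(1+1.38\,T)N_0$, where $T=\operatorname{tr}[2W^2(I+W)^{-1}]$. For centralized projected gradient descent it is exactly $2N_0$, twice the threshold of the LASSO itself. Relaxing the projection step lowers the threshold to $N_0$ on every connected network.

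## 1 Introduction

When regression data are spread over a network without a server, the agents fit the model by alternating local steps with exchanges between neighbors. For sparse models, the number of steps should not grow with the number of features. Maros, Scutari, Sun and Cheng [1] proved that gradient tracking has this property on very well connected networks. Here we compute its limiting behavior on any connected network.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector or array of vectors, and for the operator norm of a matrix. The $j$th basis vector of $\mathbb R^m$ is $\delta_j$, and $J=\mathbf 1\mathbf 1^\top/m$. The projection onto the $\ell_1$ ball of radius $r$ is $\Pi$, and $\operatorname{soft}(z;\kappa)$ is entrywise soft thresholding at level $\kappa$. Bold letters denote vectors indexed by observations. "W.h.p." means with probability tending to one. A vector is $o_P(1)$ if its norm tends to zero in probability. Constants never depend on $(s,d,N)$.

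### 1.2 Gradient tracking and its error curves

Each of $m$ agents holds $n$ observations $y_j=X_j\theta^*+\sigma\xi_j$ and the loss $\mathcal L_j(\theta)=\|X_j\theta-y_j\|^2/(2n)$. Let $N=mn$, and let $X,y,\xi$ denote the stacked data. To minimize the average loss subject to $\|\theta\|_1\le r$, DGT with step size $\eta$ iterates

$$
\begin{aligned}
\theta_i^{t+1/2}&=\Pi(\theta_i^t-\eta g_i^t),\qquad
\theta_i^{t+1}=\sum_jw_{ij}\theta_j^{t+1/2},\\
g_i^{t+1}&=\sum_jw_{ij}\big(g_j^t+\nabla\mathcal L_j(\theta_j^{t+1})-\nabla\mathcal L_j(\theta_j^t)\big).
\end{aligned}\tag{1}
$$

The choice $W=J$ gives centralized projected gradient descent (PGD).

The first experiment in [1] fixes the network and the step size, takes $s\approx\sqrt d$, and increases $d$ with $s\log d/N$ constant. The error decays in the same way for every $d$. The theory in [1] bounds these curves from above. We ask: *do the curves have a limit, and how does the network enter it?*

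### 1.3 Major contributions

**(i) An exact limit.** Theorem 1 gives the limiting trajectory for any connected network and any fixed step size.

**(ii) Rates and thresholds.** Theorem 2 proves global linear convergence on every connected network, with explicit constants in the rate and the sample size. Theorem 3 gives a converse on networks with enough symmetry. For PGD the two agree exactly (Corollary 4).

**(iii) Reaching the LASSO threshold.** The limit shows why small steps cannot prevent failure, and it suggests a remedy. With a relaxed projection step, any fixed ratio $N/N_0>1$ suffices on every connected network (Theorem 5).

### 1.4 Related works

**Decentralized sparse regression.** The guarantee in [1] allows correlated designs. It needs $s\log d/N$ below an unspecified constant and, for isotropic designs, $\|W-J\|\lesssim m^{-8}$. Work on other algorithms and losses [5, 6, 7] also gives order-wise upper bounds. Vogels, Hendrikx and Jaggi [11] argued, for decentralized SGD, that an effective number of neighbors is more informative than the spectral gap. The ratio $m/T$ plays a similar role here.

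**Centralized PGD.** Dimension-free linear convergence goes back to [2]. The sharpest constants we know are those of Oymak, Recht and Soltanolkotabi [3], who treat general convex constraints. In our regime, they obtain a dimension-free rate for $N>4N_0$. For $N>N_0$, the recovery threshold of $\ell_1$ minimization [4], they obtain convergence with a step of order $N/d$. We show that the boundary for dimension-free steps is $2N_0$.

**Exact dynamics.** State evolution [8] and dynamical mean-field theory [9] describe first-order methods when $N$ is proportional to $d$. Takeuchi [10] treats sublinear sparsity for approximate message passing, whose Onsager correction is absent from (1).

**Tools.** Gluskin [15] showed that a Gaussian image of the $\ell_1$ ball contains a large Euclidean ball. Our frequency-domain argument is in the tradition of [13], and the energy used for Corollary 4 is of Goles–Olivos type [14]. The relaxation step in Theorem 5 already appears in NEXT [12].

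### 1.5 Paper organization

Section 2 states and discusses the results, and Section 3 proves them. Auxiliary proofs are in the appendices.

## 2 Convergence Analysis

### 2.1 Problem setup and main assumptions

**Assumption 1 (Network).** The $m\times m$ matrix $W$ is fixed, symmetric and entrywise nonnegative. It satisfies $W\mathbf 1=\mathbf 1$ and $\rho:=\|W-J\|<1$.

**Assumption 2 (Data).** The entries of $X$ and $\xi$ are independent standard normal variables. The deterministic vector $\theta^*$ has support $S$ of size $s$, and $r=\|\theta^*\|_1$. Both $\|\theta^*\|$ and $\sigma\ge0$ stay bounded, and

$$
d/s\to\infty,\qquad 2s\log(d/s)/N\to\alpha\in(0,\infty).
$$

For $s=\sqrt d$, this $\alpha$ is the ratio held fixed in [1]. We call $\theta^*$ *flat* if its nonzero entries all have modulus $s^{-1/2}$.

Set $A_j=X_j/\sqrt n$, $A=X/\sqrt n$ and $\mathbf q_j^t=(X_j\theta_j^t-y_j)/\sqrt n$. A state of DGT is *admissible* if every $\theta_i$ is feasible and there are vectors $\mathbf p_i=(\mathbf p_{ij})_j\in(\mathbb R^n)^m$ with

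$$
g_i=A^\top\mathbf p_i,\qquad \sum_i\mathbf p_{ij}=\mathbf q_j .
$$

Since $\nabla\mathcal L_j(\theta_j)=A_j^\top\mathbf q_j$, the iteration preserves admissibility, with

$$
\mathbf p_{ij}^{t+1}=\sum_kw_{ik}\mathbf p_{kj}^t+w_{ij}(\mathbf q_j^{t+1}-\mathbf q_j^t).\tag{2}
$$

The *cold start* $\theta_i^0=0$, $g_i^0=\sum_jw_{ij}\nabla\mathcal L_j(0)$ is admissible, with $\mathbf p_{ij}^0=w_{ij}\mathbf q_j^0$. We measure an initial state by

$$
\Gamma=\sigma+\max_i\big(\|\theta_i^0-\theta^*\|+\|\mathbf p_i^0\|\big).
$$

### 2.2 The limit recursion

Let $\mathcal H=\mathbb R^S\times\mathbb R$, write $h|_S$ for the first component of $h\in\mathcal H$, and put $\chi=\sqrt{m\alpha/s}$. The recursion has variables $x_i\in\mathbb R^S$, $q_j\in\mathcal H$ and $p_i=(p_{ij})_j\in\mathcal H^m$:

$$
\begin{aligned}
x_i^{t+1/2}&=\Pi\Big(\operatorname{soft}\Big(x_i^t-\eta\sum_jp_{ij}^t|_S\,;\ \eta\chi\|p_i^t\|\Big)\Big),\\
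v_i^{t+1}&=-\chi\big(r-\|x_i^{t+1/2}\|_1\big)\,p_i^t/\|p_i^t\|,\\
x_j^{t+1}&=\sum_iw_{ji}x_i^{t+1/2},\\
q_j^{t+1}&=(x_j^{t+1}-\theta_S^*,\,-\sigma)+\sum_iw_{ji}v_{ij}^{t+1},\\
p_{ij}^{t+1}&=\sum_kw_{ik}p_{kj}^t+w_{ij}(q_j^{t+1}-q_j^t).
\end{aligned}\tag{3}
$$

Define $\Phi_j=[X_{j,S},\ \xi_j]/\sqrt n$, a map from $\mathcal H$ to $\mathbb R^n$. A state of DGT *matches* $(x,q,p)$ if, for all $i,j$,

$$
\|\theta_{i,S}-x_i\|+\|\theta_{i,S^c}\|+\|\mathbf q_j-\Phi_jq_j\|+\|\mathbf p_{ij}-\Phi_jp_{ij}\|=o_P(1).
$$

The cold start matches $x_i=0$, $q_j=-(\theta_S^*,\sigma)$, $p_{ij}=w_{ij}q_j$.

**Theorem 1.** *Under Assumptions 1 and 2, fix $\eta>0$ and an integer $K$. Suppose that DGT starts from an admissible state matching a deterministic, bounded state of (3). Suppose also that $\liminf_d\|p_i^t\|>0$ for all $i$ and $t<K$. Then the states match for every $t\le K$. In particular,*

$$
\|\theta_i^t-\theta^*\|=\|x_i^t-\theta_S^*\|+o_P(1).
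$$

The condition on $p_i^t$ keeps the division in (3) nondegenerate.

• **What the curve depends on.** After rescaling by $\sqrt s$, each operation in (3) is entrywise or an average over $S$. The cold-start curve therefore depends only on $\alpha,\eta,\sigma,W$ and the empirical distribution of $\sqrt s\,\theta_S^*$.

For example, take $W=J$, $\alpha<1$ and a flat signal. Then $x_i^t=(1-a_t)\theta_S^*$ and $q_j^t=-(z_1^t\theta_S^*,z_2^t)$, with $a_0=1$ and $z^0=(1,\sigma)$. As long as the $a_t$ stay positive,

$$
a_{t+1}=\min\big\{1,\ a_t-\eta(z_1^t-\sqrt\alpha\|z^t\|)\big\},\qquad
z^{t+1}=(a_{t+1},\sigma)-\sqrt\alpha\,a_{t+1}\frac{z^t}{\|z^t\|}.\tag{4}
$$

• **A step that ignores the step size.** The part of an iterate outside $S$ has vanishing Euclidean norm. It nevertheless uses the remaining $\ell_1$ budget and shifts the residuals by $v_i$. This vector minimizes $\langle p_i,\cdot\rangle$ over a Euclidean ball, so it is a full Frank–Wolfe step. Its length is not proportional to $\eta$, and it can overshoot however small $\eta$ is.

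### 2.3 Rates and sample thresholds

Let $\widetilde W=2W(I+W)^{-1}$ and $T=\operatorname{tr}(W\widetilde W)$. Define

$$
\beta=\frac m2\max_j\Big[(W\widetilde W)_{jj}+\sqrt{(W^2)_{jj}(\widetilde W^2)_{jj}}\Big],\quad
\omega=1-\frac{m\max_j(W^2)_{jj}-1}{4\beta},\quad \bar T=\frac\beta\omega .
$$

Since $\beta\ge m\max_j(W^2)_{jj}\ge1$, we have $3/4<\omega\le1$. Rates are expressed through

$$
\psi(\alpha,T)=\max_{b\ge T}\Big(\frac b{1+b}-\alpha b\Big)=
\begin{cases}
(1-\sqrt\alpha)^2,&\alpha\le(1+T)^{-2},\\[2pt]
\dfrac T{1+T}-\alpha T,&\text{otherwise.}
\end{cases}
$$

This function is positive exactly when $\alpha<1/(1+T)$.

**Theorem 2.** *Under Assumptions 1 and 2, let $\alpha\le\bar\alpha<1/(1+\bar T)$ and $0<c<\omega\,\psi(\bar\alpha,\bar T)$. There is $\eta_0(W,\bar\alpha,c)>0$ with the following property. For each fixed $\eta\in(0,\eta_0]$, w.h.p., every admissible initial state and every $t\ge0$ satisfy*

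$$
\max_i\|\theta_i^t-\theta^*\|\le C(1-c\eta)^t\,\Gamma+C\sigma\sqrt\alpha,
$$

*where $C=C(W,\bar\alpha,c,\eta)$.*

Call $W$ *walk-regular* if each of its powers has constant diagonal. This holds when $W$ is vertex-transitive, meaning invariant under a transitive group of permutations.

**Theorem 3.** *Under Assumptions 1 and 2, let $W$ be walk-regular, $\theta^*$ flat and $\sigma=0$. In each case below there is an admissible, data-dependent initial state, with $\Gamma$ bounded w.h.p., such that*

$$
\theta_i^t=(1-\lambda^t)\theta^*+o_P(1)\quad\text{for all $i$ and every fixed $t$.}
$$

*(a) If $\alpha<1/(1+T)$, this holds for all small $\eta$, with $\lambda=1-\eta\,\psi(\alpha,T)+O(\eta^2)$.*

*(b) If $\alpha\ge1/(1+T)$, it holds for every $\eta>0$, with $\lambda=1$.*

In case (b), no fixed step size admits a dimension-free bound on the iteration count that is valid for all bounded admissible starts.

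• **Distance between the bounds.** Suppose that $W$ is walk-regular and positive semidefinite. Corresponding eigenvalues of $W$ and $\widetilde W$ satisfy $\mu\le\tilde\mu\le2\mu$, so $\tilde\mu^2+2\mu^2\le3\mu\tilde\mu$. Summing gives $\sqrt{\operatorname{tr}W^2\operatorname{tr}\widetilde W^2}\le3T/\sqrt8$. Therefore

$$
\bar T\le\tfrac23(1+3/\sqrt8)\,T<1.38\,T,
$$

and the threshold for $N/N_0$ lies between $1+T$ and $1+1.38\,T$.

• **Impact of the topology.** The following matrices are walk-regular and positive semidefinite.

| Gossip matrix | $T$ |
|---|---|
| $J$ | $1$ |
| Two equal groups, weights $(1+\rho)/m$ within and $(1-\rho)/m$ across | $1+2\rho^2/(1+\rho)$ |
| $J+\rho(I-J)$ | $1+2(m-1)\rho^2/(1+\rho)$ |
| Ring with weights $(\frac14,\frac12,\frac14)$ | $\sim(\sqrt2-1)m$ for large $m$ |

The second and third rows have the same $\rho$, yet their thresholds can differ by a factor of order $m$. In the second row, $N=4N_0$ suffices however close $\rho$ is to one. The spectral gap thus does not determine the sample threshold.

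For $W=J$ we have $T=\bar T=\omega=1$, and the bounds coincide.

**Corollary 4.** *Under Assumption 2, consider PGD with a fixed step size.*

*(a) If $\alpha<1/2$, its worst-case contraction factor, in the sense of Theorems 2 and 3, is $1-\eta\,\psi(\alpha,1)+o(\eta)$ as $\eta\to0$.*

*(b) If $\alpha>1/2$, $\sigma=0$ and $\theta^*$ is flat, then for every $\eta>0$ there is a feasible start from which, w.h.p., $\limsup_{t\to\infty}\|\theta^t-\theta^*\|\ge c(\alpha)>0$.*

*(c) If $1/2<\alpha<1$ and $\theta^*$ is flat, the conclusion of (b) also holds from $\theta^0=0$, for each fixed $0<\sigma\le\sigma_0(\alpha)$ and $0<\eta\le\eta_0(\alpha,\sigma)$.*

In (c), every LASSO solution has error $O(\sigma)$. The lower bound for PGD does not shrink with $\sigma$.

### 2.4 Reaching the LASSO threshold

To shorten the Frank–Wolfe step, one can damp after projecting. Replace the first update in (1) by

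$$
\theta_i^{t+1/2}=(1-\tau)\theta_i^t+\tau\,\Pi(\theta_i^t-\eta g_i^t).\tag{5}
$$

This uses no additional communication per iteration.

**Theorem 5.** *Under Assumptions 1 and 2, let $\alpha\le\bar\alpha<1$ and fix $\eta>0$. There are $\tau_0,c,C>0$, depending only on $(W,\bar\alpha,\eta)$, such that w.h.p. the iteration with (5) satisfies*

$$
\max_i\|\theta_i^t-\theta^*\|\le C(1-c\tau)^t\,\Gamma+C\sigma\sqrt\alpha
$$

*for all $\tau\in(0,\tau_0]$, all admissible initial states and all $t\ge0$.*

## 3 Proof of Main Results

### 3.1 Preliminaries

Let $Z$ and $Z_j$ consist of the columns of $A$ and $A_j$ outside $S$, and put $B=X/\sqrt N$. For feasible $\theta$, the error $\theta-\theta^*$ belongs to the convex cone

$$
\mathcal C=\{e:\|e_{S^c}\|_1\le-\langle\operatorname{sign}\theta_S^*,e_S\rangle\}.
$$

On this cone, $\|e_{S^c}\|_1\le\sqrt s\|e\|$.

**Lemma 6.** *Under Assumption 2, the following hold.*

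*(a) $\|\Phi_j^\top\Phi_j-I\|=o_P(1)$ for each $j$.*

*(b) For each $\epsilon\in(0,1)$ there is $C(m,\epsilon)$ such that w.h.p., for all $e\in\mathbb R^d$,*

$$
(1-\epsilon)\sqrt m\|e\|-\chi\|e_{S^c}\|_1\le\|Ae\|\le(1+\epsilon)\chi\|e_{S^c}\|_1+C\|e\|.
$$

*(c) Let $\mathbf p$ be a unit vector independent of $Z$. Uniformly in $u$,*

$$
|\langle\mathbf p,Zu\rangle|\le(1+o(1))\chi\|u\|_1+o_P(1)\|u\|.
$$

*There is also a random $u$ with $\chi\|u\|_1=1$, $\|u\|=o(1)$ and $Zu=\mathbf p+o_P(1)$.*

*(d) W.h.p., $|\langle X^\top\xi,e\rangle|/N\le2\sqrt\alpha\|e\|$ for all $e\in\mathcal C$.*

*Proof.* See Appendix A. ∎

Part (b) gives $\|Be\|\le C\|e\|$ on $\mathcal C$. If $\alpha\le\bar\alpha<1$, it also gives $\|Be\|\ge\frac12(1-\sqrt{\bar\alpha})\|e\|$ there.

### 3.2 The limit recursion (Proof of Theorem 1)

Since $\chi r=O(1)$, each step of (3) preserves boundedness. Assume that the states match at time $t<K$. Fix an agent $i$ and drop the indices $i,t$. Set

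$$
P=\|p\|,\qquad \mathbf p^\circ=(\Phi_jp_j)_j,\qquad z=x-\eta\sum_jp_j|_S .
$$

The vector $\mathbf p^\circ$ is independent of $Z$, because $p$ is deterministic. Matching and Lemma 6(a) give

$$
\mathbf p=\mathbf p^\circ+o_P(1),\qquad \|\mathbf p^\circ\|=P+o_P(1),\qquad (\theta-\eta g)_S=z+o_P(1).
$$

Write $(\hat a,\hat u)$ for the parts of $\Pi(\theta-\eta g)$ on $S$ and $S^c$. They minimize

$$
F(a,u)=\tfrac12\|a-(\theta-\eta g)_S\|^2+\tfrac12\|u-\theta_{S^c}\|^2+\eta\langle\mathbf p,Zu\rangle
$$

subject to $\|a\|_1+\|u\|_1\le r$. Lemma 6(b) gives $\|Zu\|\le C(1+\|u\|)$ on this set. Comparison with $F(0,0)$ then shows that $(\hat a,\hat u)$ is bounded w.h.p.

Uniformly over bounded feasible points,

$$
F(a,u)=f(a)+\tfrac12\|u\|^2+\eta\Big[\langle\mathbf p^\circ,Zu\rangle+\chi P(r-\|a\|_1)\Big]+o_P(1),\tag{6}
$$

where $f(a)=\frac12\|a-z\|^2-\eta\chi P(r-\|a\|_1)$. By Lemma 6(c), the bracket is at least $-o_P(1)$.

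The function $f$ is 1-strongly convex. Its minimizer on the $\ell_1$ ball thresholds $z$ at the smallest level that is at least $\eta\chi P$ and gives a feasible point. This minimizer is $x^+:=x_i^{t+1/2}$.

Put $R=\chi(r-\|x^+\|_1)$. Take $a=x^+$, and let $u$ be $-R$ times the vector supplied by Lemma 6(c) for $\mathbf p^\circ/\|\mathbf p^\circ\|$. This pair is feasible and has $F=f(x^+)+o_P(1)$. Hence (6) forces

$$
\hat a=x^++o_P(1),\qquad \hat u=o_P(1),\qquad \langle\mathbf p^\circ,Z\hat u\rangle=-RP+o_P(1).
$$

The last relation uses $\chi\|\hat a-x^+\|_1\le\sqrt{m\alpha}\,\|\hat a-x^+\|$. The same bound gives $\chi\|\hat u\|_1\le R+o_P(1)$. As $\epsilon$ is arbitrary in Lemma 6(b), we get $\|Z\hat u\|\le R+o_P(1)$. Expanding a square,

$$
\|Z\hat u+R\mathbf p^\circ/P\|^2\le R^2-2R^2+R^2+o_P(1).
$$

Thus $Z_j\theta_{i,S^c}^{t+1/2}=\Phi_jv_{ij}^{t+1}+o_P(1)$. Finally,

$$
\mathbf q_j^{t+1}=\Phi_j(\theta_{j,S}^{t+1}-\theta_S^*,-\sigma)+\sum_iw_{ji}Z_j\theta_{i,S^c}^{t+1/2}.
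$$

Together with (2), this proves matching at time $t+1$. ∎

### 3.3 Global linear convergence (Proof of Theorem 2)

Theorem 1 covers finitely many steps. To treat all times and initial states, we need a uniform inequality. It says that lost curvature and oscillation draw on the same $\ell_1$ budget.

**Proposition 7.** *Let $\alpha\le\bar\alpha<1$ and $\epsilon>0$. There is $C(W,\bar\alpha,\epsilon)$ such that, w.h.p., every finite family $(e_k)$ in $\mathcal C$ with mean $\bar e$ satisfies*

$$
\|B\bar e\|^2-\bar T\operatorname{avg}\|B(e_k-\bar e)\|^2
\ge\big(\psi(\bar\alpha,\bar T)-\epsilon\big)\operatorname{avg}\|e_k\|^2-C\operatorname{avg}\|e_k-\bar e\|^2 .
$$

*Proof.* See Appendix B. ∎

Let $W_\perp=W-J$. The transfer function of (2) is

$$
M(z)=J+(z-1)W_\perp(zI-W_\perp)^{-1},\qquad |z|>\rho.
$$

It is symmetric and satisfies $zM=WM+(z-1)W$ and $M\mathbf 1=\mathbf 1$. Moreover, $M(1)=J$ and $M(-1)=\widetilde W$. Let $H_j(z,\lambda)$ be the Hermitian part of $\bar zM(\lambda z)\delta_j\delta_j^\top W$, and let $F_L(z)=L^{-1}\sum_{l=0}^{L-1}z^l$.

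**Lemma 8.** *For each $\epsilon>0$ there are $L$ and $\lambda_0\in(\rho,1)$ such that*

$$
mH_j(z,\lambda)\succeq(\omega+\beta)|F_L(z)|^2J-(\beta+\epsilon)I
$$

*for all $j$, all $|z|=1$ and all $\lambda\in[\lambda_0,1]$.*

*Proof.* See Appendix C. ∎

**Step 1: decomposing the tracker.** Fix $K\ge1$. Put $e_i^t=\theta_i^{t-1/2}-\theta^*$ for $1\le t\le K$, and $e_i^t=0$ for all other integers $t$. Let $\boldsymbol\pi^t$ vanish for $t\le0$ and solve (2) with $\mathbf q_j^t$ replaced by $\sum_kw_{jk}A_je_k^t$. Define

$$
\mathbf h_{ij}^t=\mathbf p_{ij}^t-\boldsymbol\pi_{ij}^t+\sigma\xi_j/(m\sqrt n),
$$

so that

$$
g_i^t=A^\top\boldsymbol\pi_i^t+A^\top\mathbf h_i^t-\sigma X^\top\xi/N.\tag{7}
$$

W.h.p. $\|\xi_j\|\le2\sqrt n$, and then $\|\mathbf h^0\|+\|\mathbf h^1\|\le C\Gamma$. For $1\le t<K$ we have $\sum_i\mathbf h_{ij}^t=0$ and $\mathbf h_{\cdot j}^{t+1}=W\mathbf h_{\cdot j}^t$. Hence $\|\mathbf h^{t+1}\|\le\rho\|\mathbf h^t\|$.

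**Step 2: bounding the quadratic form.** For $\lambda\in[\lambda_0,1)$, set $E_i^t=\lambda^{-t}e_i^t\in\mathcal C$ and

$$
U=\sum_t\|E^t\|^2,\quad
\mathcal D=\sum_t\langle E^{t+1},E^{t+1}-WE^t\rangle,\quad
\mathcal Q=\sum_{t,i}\lambda^{-t}\langle AE_i^{t+1},\boldsymbol\pi_i^t\rangle .
$$

Let $Y_j(z)=\sum_tz^{-t}(A_jE_i^t)_{i\le m}$. The transform of $\lambda^{-t}\boldsymbol\pi_{\cdot j}^t$ is $M(\lambda z)\delta_j\delta_j^\top WY_j(z)$. By Parseval's identity, $\mathcal Q$ is the mean of $\sum_j\langle Y_j,H_jY_j\rangle$ over the unit circle.

Write $\operatorname{avg}_t$ for the average over all agents and the times $t,\dots,t+L-1$. Lemma 8 yields

$$
\mathcal Q\ge m\sum_t\Big[(\omega+\beta)\|B\operatorname{avg}_tE\|^2-(\beta+\epsilon)\operatorname{avg}_t\|BE\|^2\Big].
$$

Without its $\epsilon$ term, each bracket is $\omega$ times the left side of Proposition 7. The $\epsilon$ terms total at most $C\epsilon U$, with $C$ independent of $\epsilon$.

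Splitting $E$ into its network average and the remainder gives

$$
\mathcal D\ge\tfrac12\sum_t\|J(E^{t+1}-E^t)\|^2+(1-\rho)\sum_t\|(I-J)E^t\|^2.
$$

Telescoping within each window therefore gives

$$
m\sum_t\operatorname{avg}_t\|E-\operatorname{avg}_tE\|^2\le\big(2L^2+(1-\rho)^{-1}\big)\mathcal D.
$$

Put $\epsilon_0=(\omega\psi(\bar\alpha,\bar T)-c)/2$. For small enough $\epsilon$, Proposition 7 now implies

$$
\mathcal Q\ge(c+\epsilon_0)U-C_0\mathcal D,\tag{8}
$$

where $C_0$ does not depend on $K$, $\lambda$ or $\eta$.

**Step 3: summing the projection inequalities.** Take $\lambda=1-c\eta$, with $\eta$ so small that $\lambda\ge\lambda_0$ and $\eta C_0\le1$. Feasibility of $\theta^*$ gives

$$
\langle e_i^{t+1},\,e_i^{t+1}-(\theta_i^t-\theta^*)+\eta g_i^t\rangle\le0,\qquad 0\le t<K.\tag{9}
$$

Multiply by $\lambda^{-2t-1}$ and sum over $i$ and $t$. Using (7), Lemma 6(d) and Cauchy–Schwarz,

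$$
\mathcal D-c\eta U+\eta\mathcal Q\le C\sqrt U\,\big(\Gamma+\sigma\sqrt\alpha\,\lambda^{-K}\big).
$$

By (8), the left side is at least $\eta\epsilon_0U$. Hence

$$
\|e^K\|\le\lambda^K\sqrt U\le C(\lambda^K\Gamma+\sigma\sqrt\alpha).
$$

Averaging with $W$ does not increase this norm. The events used do not depend on $K$ or on the initial state. ∎

### 3.4 Slow and trapped trajectories (Proof of Theorem 3)

The vectors $u=(\theta_S^*,0)$ and $u'=(0,1)$ are orthonormal in $\mathcal H$. For $\lambda\in(\rho,1]$ and $a>0$, consider

$$
\begin{aligned}
x_i^t&=(1-\lambda^t)\theta_S^*,\qquad q_j^t=-a\lambda^tu+b(-\lambda)^tu',\\
p_{ij}^t&=-a\lambda^tM(\lambda)_{ij}\,u+b(-\lambda)^tM(-\lambda)_{ij}\,u'.
\end{aligned}
$$

The identities for $M$ give the last line of (3) and $\sum_ip_{ij}^t=q_j^t$.

Set $T_1(z)=\operatorname{tr}WM(z)$ and $T_2(z)=\operatorname{tr}M(z)^2$. By walk-regularity, every function of $W$ has constant diagonal. Thus

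$$
\|p_i^t\|=\lambda^tP/\sqrt m,\qquad P^2=a^2T_2(\lambda)+b^2T_2(-\lambda).
$$

Substitution shows that the other lines of (3) hold, with $v_{ij}^{t+1}=-m\sqrt\alpha\,\lambda p_{ij}^t/P$, provided that

$$
a=1-\frac{\sqrt\alpha\,aT_1(\lambda)}P,\qquad
b=\frac{\sqrt\alpha\,bT_1(-\lambda)}P,\qquad
1-\lambda=\eta(a-\sqrt\alpha P)_+ .\tag{10}
$$

Note that $T_1(1)=T_2(1)=1$ and $T_1(-1)=T$. For $\lambda$ near one, the first two equations are solved as follows.

- If $\alpha\le(1+T)^{-2}$, take $b=0$ and $a=1-\sqrt\alpha\,T_1(\lambda)/\sqrt{T_2(\lambda)}$.
- Otherwise take $P=\sqrt\alpha\,T_1(-\lambda)$ and $a=T_1(-\lambda)/(T_1(-\lambda)+T_1(\lambda))$. The formula for $P^2$ then determines a positive $b^2$, since $\sqrt\alpha\,T>T/(1+T)$.

In both cases $a-\sqrt\alpha P$ is smooth in $\lambda$ and equals $\psi(\alpha,T)$ at $\lambda=1$. If this value is positive, the implicit function theorem solves the third equation with $\lambda=1-\eta\psi(\alpha,T)+O(\eta^2)$. Otherwise $\lambda=1$ solves it for every $\eta$.

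It remains to realize the initial state. Define $v_i^0$ by the formula above at $t=-1$. Then $\|v_i^0\|=\chi r$, and (10) gives $q_j^0=-u+\sum_iw_{ji}v_{ij}^0$. Lemma 6(a,c) supplies vectors $\vartheta_i$ supported on $S^c$ with

$$
\|\vartheta_i\|_1=r,\qquad \|\vartheta_i\|=o(1),\qquad A_j\vartheta_i=\Phi_jv_{ij}^0+o_P(1).
$$

Here $\xi$ is only an auxiliary Gaussian vector. Choose

$$
\theta_j^0=\sum_iw_{ji}\vartheta_i,\qquad
\mathbf p_{ij}^0=\Phi_jp_{ij}^0+(\mathbf q_j^0-\Phi_jq_j^0)/m .
$$

This state is admissible and matches $(x^0,q^0,p^0)$, so Theorem 1 applies. ∎

### 3.5 Projected gradient descent (Proof of Corollary 4)

For $W=J$, the state just constructed has a common $\theta^0$ and exact gradients. It is therefore a starting point of PGD, and (a) follows from Theorems 2 and 3.

For (b) and (c), consider the symmetric function

$$
\mathcal E(\theta,\theta')=\tfrac12\|\theta-\theta'\|^2+\frac\eta N\langle X\theta-y,X\theta'-y\rangle .
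$$

The iterate $\theta^{t+1}$ minimizes $\mathcal E(\theta^t,\cdot)$ over the ball. Comparison with $\theta^{t-1}$ shows that $\mathcal E_t=\mathcal E(\theta^t,\theta^{t+1})$ is nonincreasing.

Suppose that $\mathcal E_t\le-c_0\eta$ at some time. From then on, one of any two consecutive iterates has $\|X\theta-y\|/\sqrt N\ge\sqrt{c_0}$. This residual is at most $C\|\theta-\theta^*\|+2\sigma$, so

$$
\limsup_t\|\theta^t-\theta^*\|\ge(\sqrt{c_0}-2\sigma)/C.
$$

In (b), the trajectory of Section 3.4 has $a=1/2$ and $b^2=\alpha-1/4$. Hence $\mathcal E_0=\eta(1/2-\alpha)+o_P(1)$.

In (c), Appendix D gives $c_0(\alpha)>0$ and a time $t$, independent of $d$, at which (4) has $\langle z^t,z^{t+1}\rangle\le-2c_0$ and $|a_{t+1}-a_t|=O(\eta)$. Theorem 1 then gives $\mathcal E_t\le-c_0\eta$ w.h.p. for small $\eta$. Decrease $\sigma_0$ below $\sqrt{c_0}/4$ to conclude. ∎

For comparison, the error $e$ of a LASSO solution obeys $\|Be\|^2\le2\sigma\langle X^\top\xi,e\rangle/N$. Lemma 6(b,d) gives $\|e\|=O(\sigma)$ when $\alpha<1$.

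### 3.6 The relaxed iteration (Proof of Theorem 5)

Put $f_i^t=\theta_i^t-\theta^*$ and $e_i^{t+1}=\Pi(\theta_i^t-\eta g_i^t)-\theta^*$. These vectors lie in $\mathcal C$, and $f^{t+1}=W(f^t+\tau(e^{t+1}-f^t))$. Bars denote averages over $i$, and $\perp$ denotes deviations from these averages. Define

$$
\langle u,v\rangle_*=\langle u,v\rangle+\eta\langle Bu,Bv\rangle,\qquad
b_t=\max_i(\|e_i^{t+1}\|+\|f_i^t\|).
$$

The norms $\|\cdot\|_*$ and $\|\cdot\|$ are equivalent on $\mathcal C$. The update of $f$ and (2) give

$$
\|f_\perp^{t+1}\|_*\le\rho\|f_\perp^t\|_*+C\tau b_t,\qquad
\|\mathbf p_\perp^{t+1}\|\le\rho\|\mathbf p_\perp^t\|+C\|f_\perp^t\|_*+C\tau b_t .
$$

Let $\rho'=(1+\rho)/2$ and $\Delta_t=C_1\|f_\perp^t\|_*+\|\mathbf p_\perp^t\|$, with $C_1$ large. Then $\Delta_{t+1}\le\rho'\Delta_t+C\tau b_t$, and so

$$
\Delta_{t+1}^2\le\rho'\Delta_t^2+C\tau^2b_t^2.\tag{11}
$$

By admissibility, $g_i^t=B^\top B\bar f^t-\sigma X^\top\xi/N+A^\top\mathbf h_i$ with $\|\mathbf h_i\|\le C\Delta_t$. Averaging (9) over $i$ gives

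$$
\operatorname{avg}_i\|e_i^{t+1}-\bar f^t\|^2+\eta\|B\bar f^t\|^2+\langle\bar e^{t+1}-\bar f^t,\bar f^t\rangle_*
\le Cb_t(\Delta_t+\sigma\sqrt\alpha).
$$

Since $\bar\alpha<1$ and $\bar f^t\in\mathcal C$, the first two terms sum to at least $c_1b_t^2-C\Delta_t^2$ for some $c_1>0$. Now use $\bar f^{t+1}=\bar f^t+\tau(\bar e^{t+1}-\bar f^t)$ and Young's inequality:

$$
\|\bar f^{t+1}\|_*^2\le\|\bar f^t\|_*^2-(c_1\tau-C\tau^2)b_t^2+C\tau(\Delta_t^2+\sigma^2\alpha).
$$

Add (11) and note that $\|\bar f^t\|_*\le Cb_t$. For small $\tau$, the quantity $V_t=\|\bar f^t\|_*^2+\Delta_t^2$ satisfies

$$
V_{t+1}\le(1-2c\tau)V_t+C\tau\sigma^2\alpha.
$$

Since $V_0\le C\Gamma^2$ and $\|f_i^t\|^2\le CV_t$, the theorem follows. ∎

## 4 Conclusion

In high dimension, DGT has a deterministic limit containing a step that its step size does not control. This step can sustain oscillations. They cost PGD exactly a factor of two in sample size, and on a network their cost depends on the whole spectrum of $W$. Relaxing the projection step removes that cost.

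The results concern isotropic Gaussian designs and a fixed network. For $W\ne J$, we have not determined the exact threshold, and our converse uses a data-dependent initial state. Closing the factor $1.38$ and finding the threshold from the cold start remain open.

## Appendix A: Proof of Lemma 6

Put $\Lambda=\sqrt{2\log(d/s)}$. Then $\Lambda/(\chi\sqrt n)\to1$ and $s/n\to0$. The singular values of an $n\times(s+1)$ standard Gaussian matrix lie within $\sqrt{s+1}+O_P(1)$ of $\sqrt n$ [17]. This proves (a).

For $h\sim N(0,I_d)$ and all $e$,

$$
|\langle h,e\rangle|\le\Lambda\|e_{S^c}\|_1+\zeta\|e\|,\qquad
\zeta^2=\|h_S\|^2+\|\operatorname{soft}(h_{S^c};\Lambda)\|^2.\tag{12}
$$

We have $\mathbb E\zeta^2\le2s$, because $\mathbb E(|h_1|-\Lambda)_+^2\le e^{-\Lambda^2/2}=s/d$. Applying (12) to $X^\top\xi/\|\xi\|$ proves (d). Applying it on $S^c$ to $\sqrt nZ^\top\mathbf p$ proves the first claim of (c).

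For a compact set $G$, let $w(G)=\mathbb E\max_{e\in G}\langle h,e\rangle$. Gordon's inequalities [16] state that

$$
\mathbb E\max_G\|Xe\|\le\sqrt N\max_G\|e\|+w(G),\qquad
\mathbb E\min_G\|Xe\|\ge\sqrt{N-1}-w(G),
$$

the second for subsets of the unit sphere. By the Gaussian Poincaré inequality, both extrema have variance at most $\max_G\|e\|^2$.

For the upper bound in (b), take $G=\{\chi\|e_{S^c}\|_1\le1,\ \|e\|\le\epsilon/(2\sqrt m)\}$. By (12), $\max_G\|Ae\|\le1+\epsilon$ w.h.p. Homogeneity gives the claim.

For the lower bound, take $G_b=\{\|e\|=1,\ \chi\|e_{S^c}\|_1\le b\}$. Then $\min_{G_b}\|Ae\|\ge\sqrt m-b-o_P(1)$. Use this on a finite grid of $[0,\sqrt m]$ with mesh at most $\epsilon/2$. For unit vectors with $\chi\|e_{S^c}\|_1>\sqrt m$, the claim is trivial.

Finally, let $h=\sqrt nZ^\top\mathbf p$ and $k=\lceil s\Lambda\rceil$. The number of entries with $|h_l|\ge(1-\epsilon)\Lambda$ is binomial, with mean at least $cse^{\epsilon\Lambda^2/2}/\Lambda\gg k$. It therefore exceeds $k$ w.h.p.

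Set $u_l=\operatorname{sign}(h_l)/(k\chi)$ on the $k$ entries largest in modulus, and $u_l=0$ elsewhere. Then $\chi\|u\|_1=1$, $\|u\|^2\le1/(m\alpha\Lambda)$ and $\langle\mathbf p,Zu\rangle\ge1-o_P(1)$. Part (b) gives $\|Zu\|\le1+o_P(1)$. Hence $Zu=\mathbf p+o_P(1)$. ∎

## Appendix B: Proof of Proposition 7

If $\bar e=0$, use $\|Be\|\le C\|e\|$ on $\mathcal C$. Otherwise scale so that $\|\bar e\|=1$. Fix a small $\gamma>0$ and put $\chi_0=\sqrt{\bar\alpha/s}$. By Lemma 6(b), there is $C_1\ge1$ such that w.h.p., for all $u$,

$$
(1-\gamma)\|u\|-\chi_0\|u_{S^c}\|_1\le\|Bu\|\le(1+\gamma)\chi_0\|u_{S^c}\|_1+C_1\|u\|.\tag{13}
$$

Let $\nu=(\gamma/C_1)^2$ and $G=\{l\notin S:|\bar e_l|>\nu/\sqrt s\}$. Let $h$ be the restriction of $\bar e$ to $S\cup G$. Since $\|\bar e_{S^c}\|_1\le\sqrt s$,

$$
|G|\le s/\nu,\qquad \|\bar e-h\|\le\gamma/C_1,\qquad \kappa:=\chi_0\|h_G\|_1\le\sqrt{\bar\alpha}.
$$

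For $e\in\mathcal C$ and $\Delta=\|e-\bar e\|$, the triangle inequality gives

$$
\begin{aligned}
\|(e-h)_{S^c}\|_1&\le\|e_{S^c}\|_1-\|h_G\|_1+2\|(e-h)_G\|_1\\
&\le\sqrt s(1+\Delta)-\|h_G\|_1+2\sqrt{s/\nu}\,\Delta .
\end{aligned}
$$

By (13),

$$
\|B(e-h)\|\le\sqrt{\bar\alpha}-\kappa+2\gamma+C\Delta,\qquad \|Bh\|\ge1-2\gamma-\kappa.
$$

Choose $\phi$ with $\|\phi\|\ge1$ and $\|\phi-Bh\|\le\kappa+2\gamma$. The terms in $\kappa$ cancel, leaving

$$
\|Be-\phi\|\le\sqrt{\bar\alpha}+4\gamma+C\|e-\bar e\|\qquad\text{for all }e\in\mathcal C.
$$

Let $b\ge\bar T$ attain the maximum defining $\psi(\bar\alpha,\bar T)$. The left side of the proposition is at least

$$
\begin{aligned}
&\|B\bar e\|^2+b\|B\bar e-\phi\|^2-b\operatorname{avg}\|Be_k-\phi\|^2\\
&\qquad\ge\frac b{1+b}-b(1+\gamma)(\sqrt{\bar\alpha}+4\gamma)^2-C\operatorname{avg}\|e_k-\bar e\|^2 .
\end{aligned}
$$

Take $\gamma$ small and use $\operatorname{avg}\|e_k\|^2=1+\operatorname{avg}\|e_k-\bar e\|^2$. ∎

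## Appendix C: Proof of Lemma 8

For $|z|=1$ and $\mu\in(-1,1)$,

$$
|z-\mu|^2=(1-\mu)^2+\mu|z-1|^2\ge\tfrac14(1+\mu)^2|z-1|^2 .
$$

The spectral decomposition of $W$ therefore gives

$$
\|M(z)\delta_j\|^2\le(\widetilde W^2)_{jj},\qquad |(WM(z))_{jj}|\le(W\widetilde W)_{jj}.
$$

The Hermitian part of a rank-one matrix $ab^*$ is at least $-\frac12(|b^*a|+\|a\|\|b\|)I$. Hence $mH_j(z,1)\succeq-\beta I$ on the unit circle.

At $z=1$, write $y=a\mathbf 1/\sqrt m+y_\perp$ with $y_\perp\perp\mathbf 1$. Then

$$
m\,y^*H_j(1,1)y\ge|a|^2-\sqrt{m(W^2)_{jj}-1}\;|a|\,\|y_\perp\|\ge\omega|a|^2-\beta\|y_\perp\|^2 .
$$

Thus $mH_j(1,1)\succeq(\omega+\beta)J-\beta I$. By continuity and $|F_L|\le1$, the lemma holds for $z$ in an arc around one and $\lambda$ near one, for every $L$.

Outside this arc, choose $L$ so that $(\omega+\beta)|F_L|^2\le\epsilon/2$. Uniform continuity gives $mH_j(z,\lambda)\succeq-(\beta+\epsilon/2)I$ for $\lambda$ near one, which completes the proof. ∎

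## Appendix D: Supplement to the proof of Corollary 4

Choose $\sigma_0$ with $1+\sigma_0^2<\min\{2\alpha,1/\alpha\}$. For $\sigma\le\sigma_0$, the number $R=\sqrt{\alpha/(1+\sigma^2)}$ satisfies $(1-R)(R-2^{-1/2})\ge3c_0$ for some $c_0(\alpha)>0$. Fix $\sigma\in(0,\sigma_0]$ and consider (4) as $\eta\to0$, at times $t\le\eta^{-1/2}$.

Put $k_t=(a_t,\sigma)$ and $R_t=\sqrt\alpha\,a_t/\|k_t\|$. The increments of $a_t$ are $O(\eta)$, so $a_t=1+O(\sqrt\eta)$ and $R_t=R+O(\sqrt\eta)$. Also $\|z^t\|\ge(1-R_t)\|k_t\|>0$, which verifies the nondegeneracy condition of Theorem 1.

Let $\varphi_t$ be the signed angle from $k_{t+1}$ to $z^t$, and let $\Delta_t$ be the signed angle from $k_t$ to $k_{t+1}$. By (4),

$$
\varphi_0=-\Delta_0,\qquad \varphi_{t+1}=-G_{R_{t+1}}(\varphi_t)-\Delta_{t+1},\qquad
G_R(\varphi)=\arctan\frac{R\sin\varphi}{1-R\cos\varphi}.
$$

Moreover,

$$
|\Delta_t|=(1+o(1))\frac{\sigma|a_{t+1}-a_t|}{1+\sigma^2},\qquad
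a_0-a_1=\eta\big(1-\sqrt{\alpha(1+\sigma^2)}\big)>0.
$$

Thus $|\Delta_0|$ is of exact order $\eta$.

On $0<|\varphi|\le\pi/4$ we have $R\cos\varphi>1/2$, so $G_R(\varphi)/\varphi>1$. This ratio tends to $R/(1-R)>2$ at zero. For small $\eta$, we can therefore choose $c_1\in(0,1/2)$ and $\varphi_*>0$, independent of $\eta$, such that $G_{R_t}(\varphi)/\varphi$ is at least $1+2c_1$ on the whole range and at least $2$ for $|\varphi|\le\varphi_*$.

If $|\varphi_t|\le\varphi_*$, then $z^{t+1}=(1-R)(1,\sigma)+O(\varphi_*+\sqrt\eta)$. Since $1-R<0.3$, decreasing $\varphi_*$ ensures that $|\Delta_{t+1}|\le|\Delta_0|/2$. Consequently,

$$
|\Delta_0|\le|\varphi_t|\le\varphi_*\quad\Longrightarrow\quad|\varphi_{t+1}|\ge\tfrac32|\varphi_t|.
$$

If instead $\varphi_*\le|\varphi_t|\le\pi/4$, then $|\varphi_{t+1}|\ge(1+c_1)|\varphi_t|$, because $\Delta_{t+1}=O(\eta)$.

It follows that $\pi/4\le|\varphi_t|\le\pi/2+O(\eta)$ at some time $t=O(\log(1/\eta))$. At that time,

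$$
\langle z^t,z^{t+1}\rangle=\|z^t\|\,\|k_{t+1}\|\,(\cos\varphi_t-R_{t+1})\le-(1-R)(R-2^{-1/2})+o(1)\le-2c_0 .\qquad∎
$$

## References

[1] M. Maros, G. Scutari, Y. Sun and G. Cheng. Decentralized sparse linear regression via gradient-tracking. *J. Mach. Learn. Res.* 26(197), 2025. arXiv:2201.08507.

[2] A. Agarwal, S. Negahban and M. J. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.* 40, 2012.

[3] S. Oymak, B. Recht and M. Soltanolkotabi. Sharp time–data tradeoffs for linear inverse problems. *IEEE Trans. Inf. Theory* 64, 2018. arXiv:1507.04793, Theorems 2.3 and 2.4.

[4] D. L. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.* 22, 2009.

[5] Y. Ji, G. Scutari, Y. Sun and H. Honnappa. Distributed sparse regression via penalization. *J. Mach. Learn. Res.* 24, 2023.

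[6] M. Maros and G. Scutari. DGD²: A linearly convergent distributed algorithm for high-dimensional statistical recovery. *NeurIPS*, 2022.

[7] C. Yang, J. Shi and Z. Zhu. Decentralized sparse quantile regression. arXiv:2611.04612, 2026.

[8] M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory* 57, 2011.

[9] M. Celentano, C. Cheng and A. Montanari. The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572, 2021.

[10] K. Takeuchi. Generalized approximate message-passing for compressed sensing with sublinear sparsity. arXiv:2409.06320, 2024.

[11] T. Vogels, H. Hendrikx and M. Jaggi. Beyond spectral gap: The role of the topology in decentralized learning. *NeurIPS*, 2022.

[12] P. Di Lorenzo and G. Scutari. NEXT: In-network nonconvex optimization. *IEEE Trans. Signal Inf. Process. Netw.* 2, 2016.

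[13] L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26, 2016.

[14] E. Goles and J. Olivos. Periodic behaviour of generalized threshold functions. *Discrete Math.* 30, 1980.

[15] E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.* 64, 1989.

[16] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985; and On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317, 1988.

[17] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.
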